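\documentclass{article}

\usepackage{amssymb,amsthm,amsmath,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bl}{\beta_L}
\newcommand{\bu}{\beta_U}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Thresholds for the Optimal Sensing Range\\ in Grid and Dense Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a CSMA network the sensing range balances collisions (hidden nodes) against needless silence (exposed nodes). For line networks, van de Ven, Janssen and van Leeuwaarden proved that the optimal sensing range takes one constant value for activation rates below a threshold interval, and another above it. They asked whether this persists in other topologies, and conjectured that it does in dense networks. Let $\eta$ be the interference range and $m\le\eta$ the transmission range. We prove that the two regimes, with optimal ranges $\eta-m$ and $\eta+m$, exist on the grid $\Z^d$ with hop distance and axis-parallel links: in the plane for all $m\le\eta$, and in every dimension when $m/\eta$ is small. For dense networks, modeled in the continuum with an arbitrary norm and $m<\eta$, we give a necessary and sufficient geometric condition for the regime of small rates. It fails for the Euclidean distance whenever $d\ge2$, so the conjecture is false in this model.
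\end{abstract}

\section{Introduction}

Under carrier sense multiple-access (CSMA) \cite{KlTo75}, a node of a wireless network listens to the channel before it transmits, and stays silent while it hears another node within its sensing range. Whether a packet gets through is decided elsewhere, by the activity within the interference range of the receiver. The mismatch between these two regions causes two kinds of loss \cite{ToKl75}. A {\it hidden} node is not heard by the sender but destroys its packet, while an {\it exposed} node is silenced although it would do no harm. Enlarging the sensing range $\beta$ trades the first loss for the second, and one would like to know the range $\beta^*$ that gives the largest throughput.

Van de Ven, Janssen and van Leeuwaarden \cite{VJL10} solved this problem for an infinite line of nodes that transmit to their neighbors, using the hard-core model of Boorstyn and Kershenbaum \cite{BoKe80}. Let $\eta$ denote the interference range and $\sigma$ the activation rate. Their main theorem provides a threshold interval $[\sigma_{\rm min},\sigma_{\rm max}]$ such that $\beta^*=\eta-1$ below it and $\beta^*=\eta+1$ above it, with $\beta^*$ increasing in between. In \cite[Section 5.3]{VJL10} they ask whether a threshold interval separating two regimes exists for other topologies, and they conjecture that it does for highly dense networks. The journal version \cite{VJL14} also proves a threshold for lines and treats non-linear topologies by simulation.

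Other work on non-linear topologies addresses different questions. Sensing ranges that rule out hidden nodes are derived in \cite{ChChLi09,FuLiHu09}, the sensing threshold is optimized within a stochastic geometry approximation in \cite{KiKi13}, and the throughput of a given finite network is characterized in \cite{SuLiZh26}. We know of no proof of the two regimes in dimension two or higher.

In this paper we prove such a result, and we also show where the threshold picture breaks down. Let $m\le\eta$ be the transmission range. On the grid $\Z^d$ with hop distance and axis-parallel links, $\beta^*=\eta-m$ for small $\sigma$. If $d\le2$ or $m/\eta$ is small, then $\beta^*=\eta+m$ for large $\sigma$. For dense networks, which we model in the continuum with $m<\eta$, the answer depends on the geometry. The regime of small rates exists if and only if the unit sphere of the norm is flat around the link directions, in a sense made precise below. For the Euclidean distance with $d\ge2$ there is no threshold interval.

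The analysis in \cite{VJL10} rests on an explicit formula for the partition function, which is not available for $d\ge2$. For small $\sigma$ we replace it by the classical Mayer expansion. Large $\sigma$ is harder, because the active nodes then form a nearly densest packing, and such packings are unknown in general. Our main tool is a compression argument that needs no knowledge of them. It shows that, for small $t$ and at nearly maximal density, the fraction of active nodes with another active node within distance $(1+t)\beta$ is much larger than $t$. In contrast, the density gained by reducing the sensing range from $(1+t)\beta$ to $\beta$ is only of order $t$.

The paper is organized in the following way. Section~\ref{sec:model} defines the two network models and Section~\ref{sec:main} states the results. Section~\ref{sec:partition} develops the estimates for the partition function and the stationary distribution. Section~\ref{sec:discussion} discusses what is left open, and Section~\ref{sec:proofs} contains the proofs of the theorems.

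\section{Model description}\label{sec:model}

Nodes are located in a space $\Gamma\subseteq\R^d$, and distances are measured in a norm $\|\cdot\|$ with closed unit ball $K$. A node at $x$ sends its packet to $x+W$, where $W=m\xi$ and the random vector $\xi\in K$ is drawn independently for every packet. We consider two models.

In the {\it grid network}, $\Gamma=\Z^d$ with counting measure, $\|x\|=\sum_j|x_j|$ is the hop distance, and $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$. The ranges $\beta\ge0$ and $1\le m\le\eta$ are integers. For $d=m=1$ this is the line of \cite{VJL10}.

In a {\it dense network}, $\Gamma=\R^d$ with Lebesgue measure, and the norm is arbitrary. So is the law of $\xi$, subject to the normalization $\operatorname{ess\,sup}\|\xi\|=1$. The ranges $\beta\ge0$ and $0<m<\eta$ are real. This model describes very many nodes, each with a very small activation rate.

In both cases $|U|$ is the measure of $U\subseteq\Gamma$, integrals are taken with respect to this measure, $B(x,r)=\{y\in\Gamma:\|y-x\|\le r\}$ and $V_r=|B(0,r)|$. We call a network {\it polyhedral} if $K$ is a polytope and, for some $\kappa>0$,
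\begin{equation}\label{eq:poly}
\Prob(\xi=v)\ge\kappa\quad\text{for every vertex $v$ of $K$}.
\end{equation}
The grid is polyhedral with $\kappa=1/(2d)$. We write $\bl=\eta-m$ and $\bu=\eta+m$, so that
\begin{equation}\label{eq:nested}
B(0,\bl)\subseteq B(W,\eta)\subseteq B(0,\bu).
\end{equation}

We wrap the network around the torus $T_n=\Gamma/n\Z^d$, where $n$ is always large compared with the ranges under consideration. Activation attempts form a Poisson process of rate $\sigma>0$ per unit of measure. An attempt at $x$ is blocked if $B(x,\beta)$ contains an active node, and otherwise starts a transmission of exponential length with mean one. As in \cite{VJL10} we assume perfect capture: the transmission succeeds if no other node in $B(x+W,\eta)$ is active when it starts.

Call a set {\it $\beta$-separated} if all its pairwise distances exceed $\beta$. The set $\omega$ of active nodes is a reversible Markov process on the $\beta$-separated subsets of $T_n$. The partition function of $\Lambda\subseteq T_n$ is
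\begin{equation}\label{eq:Z}
Z_\beta(\Lambda)=\sum_{k\ge0}\frac{\sigma^k}{k!}\int_{\Lambda^k}\prod_{i<j}\ind\{\|x_i-x_j\|>\beta\}\,{\rm d}x,
\end{equation}
and the stationary law of $\omega$ is obtained by normalizing the weights in $Z_\beta(T_n)$. Singling out one of the $k$ variables in \eqref{eq:Z} gives the Georgii--Nguyen--Zessin identity \cite{NgZe79}: for $F\ge0$,
\begin{equation}\label{eq:gnz}
\E\sum_{x\in\omega}F(x,\omega\setminus\{x\})=\sigma\,\E\int_{T_n}F(x,\omega)\,\ind\{\omega\cap B(x,\beta)=\emptyset\}\,{\rm d}x.
\end{equation}
Let $\Pi_{n,\beta}(U)=Z_\beta(T_n\setminus U)/Z_\beta(T_n)$ be the probability that $U$ contains no active node. Let $\rho_n=n^{-d}\,\E\,\#\omega$ be the density of active nodes, and let the throughput $\theta_n$ be the rate of successful transmissions per unit of measure.

\begin{proposition}\label{pro:throughput}
We have $\rho_n=\sigma\,\Pi_{n,\beta}(B(0,\beta))$ and, with $W$ independent of $\omega$,
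\begin{equation}\label{eq:theta}
\theta_n=\sigma\,\E\,\Pi_{n,\beta}\big(B(0,\beta)\cup B(W,\eta)\big)
=n^{-d}\,\E\sum_{x\in\omega}\ind\{(\omega\setminus\{x\})\cap B(x+W,\eta)=\emptyset\}.
\end{equation}
In particular $\theta_n\le\rho_n\le\sigma$, and $\theta_n=\rho_n$ when $\beta\ge\bu$.
\end{proposition}

\begin{proof}
As in \cite[Proposition 2]{VJL10}, Poisson attempts see the stationary law, which gives the first expression for $\theta_n$. The other two identities follow from \eqref{eq:gnz} and translation invariance. The last claim follows from \eqref{eq:nested}.
\end{proof}

For each pair $(\beta,\sigma)$ we let $n\to\infty$ along a subsequence on which $\theta_n$ and $\rho_n$ converge, and we call the limits $\theta(\beta,\sigma)$ and $\rho(\beta,\sigma)$. The subsequence may depend on $(\beta,\sigma)$. All our results hold for every such choice, so no assumption about phase transitions is needed. We omit $\sigma$ from the notation when it is fixed.

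\section{Main results}\label{sec:main}

A {\it maximizer} is a sensing range at which $\theta(\cdot,\sigma)$ attains its maximum over all $\beta\ge0$ (integer $\beta$ on the grid). We write $\beta^*=\beta$ when $\beta$ is the unique maximizer. The proofs of the four theorems are deferred to Section~\ref{sec:proofs}.

Our first result extends the two regimes of \cite[Theorem 1]{VJL10} from the line to grids. We claim no novelty for its case $d=1$.

\begin{theorem}\label{thm:grid}
For every $d$ there is an $\varepsilon_d>0$ with the following property. Consider the grid network with $1\le m\le\eta$, and assume that $d\le2$ or $m\le\varepsilon_d\eta$. Then there exist $0<\sigma_{\rm min}\le\sigma_{\rm max}<\infty$ such that
\begin{equation}
\beta^*=\begin{cases}\eta-m&\text{if }\sigma<\sigma_{\rm min},\\ \eta+m&\text{if }\sigma>\sigma_{\rm max}.\end{cases}
\end{equation}
\end{theorem}

For transmissions between neighbors ($m=1$), this covers every interference range in the plane, and all but finitely many in each higher dimension. The next result locates the start of the threshold interval.

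\begin{theorem}\label{thm:location}
Consider the grid network with $1\le m\le\eta$, in any dimension.\\
(i) If $\sigma\le1/(14V_\eta)$, then $\beta^*=\eta-m$.\\
(ii) If $m\le\varepsilon_d\eta$, then $\theta(\eta+m,\sigma)>\theta(\eta-m,\sigma)$ for some $\sigma\le C_d/V_\eta$, where $C_d$ depends only on $d$.
\end{theorem}

So for $m\le\varepsilon_d\eta$ the largest valid $\sigma_{\rm min}$ is of exact order $\eta^{-d}$, in agreement with the order $\eta^{-1}$ in \cite[Theorem 2]{VJL10}. The first regime ends when the nodes in one interference range together attempt at a rate of order one.

\subsection{Dense networks}

In a dense network the sensing range can be adjusted by arbitrarily small amounts, and the shape of $K$ starts to matter. Let $X=Y/\|Y\|$, with $Y$ uniform on $K$ and independent of $\xi$, and define the {\it flatness}
\begin{equation}
q=\Prob(\|X+\xi\|=2).
\end{equation}
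This is the probability that the segment from $X$ to $\xi$ lies in the unit sphere. In a polyhedral network $q\ge\kappa$, since $X$ lies on a facet and every facet has a vertex. If $d\ge2$ and the norm is strictly convex, then $\|X+\xi\|=2$ forces $X=\xi$, and $q=0$ for every law of $\xi$. This includes the Euclidean norm.

The {\it logarithmic measure} of a set of rates is its measure under ${\rm d}\sigma/\sigma$. Every half-line $[s,\infty)$ has infinite logarithmic measure. We put $\ell(z)=\ln\ln z/\ln z$.

\begin{theorem}\label{thm:flat}
Consider a dense network with $0<m<\eta$.\\
(i) If $q>0$ and $\sigma V_\eta\le\min\{1/14,q/2\}$, then $\beta^*=\eta-m$.\\
(ii) Let the network be polyhedral. There are $\varepsilon,C>0$, depending only on $K$ and $\kappa$, such that the following holds for $m\le\varepsilon\eta$ and $s\ge C\eta^{-d}$. For every $\sigma\ge s$,
\begin{equation}\label{eq:flat}
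\theta(\beta,\sigma)<\theta(\eta+m,\sigma)\quad\text{for all }\beta<\eta+m.
\end{equation}
Moreover, $\beta^*=\eta+m$ for all $\sigma\ge s$ outside a set of logarithmic measure at most $C\ell(s\eta^d)$.
\end{theorem}

Suppose that one never senses beyond the smallest collision-free range $\eta+m$. Then a polyhedral dense network with small $m/\eta$ has a threshold interval with both ends of order $\eta^{-d}$. Networks without flatness behave quite differently.

\begin{theorem}\label{thm:round}
Consider a dense network with $0<m<\eta$ and $q=0$.\\
(i) If $\sigma V_\eta\le1/14$, then maximizers exist and all of them exceed $\eta-m$. They converge to $\eta-m$ as $\sigma\downarrow0$. For the Euclidean norm with $d\ge2$, their distance to $\eta-m$ is of exact order $\sigma^{2/(d-1)}$ if $\|\xi\|=1$, and of exact order $\sigma^{2/(d+1)}$ if $\xi$ is uniform on $K$.\\
(ii) There is a $C$, depending only on $K$, such that the following holds for $s\ge C\eta^{-d}$. For all $\sigma\ge s$ outside a set of logarithmic measure at most $C\ell(s\eta^d)$, some $\beta<\eta+m$ gives a strictly larger throughput than every range in $[\eta+m,\infty)$.
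\end{theorem}

The first parts of Theorems~\ref{thm:flat} and~\ref{thm:round} immediately give a characterization.

\begin{corollary}\label{cor:iff}
In a dense network with $0<m<\eta$, there is a sensing range that is a maximizer for all sufficiently small $\sigma$ if and only if $q>0$. In particular, Euclidean dense networks with $d\ge2$ have no threshold interval.
\end{corollary}

The general model in \cite[Section 5.2]{VJL10} uses the Euclidean distance and a uniformly chosen receiver within distance $m$. The conjecture made there is informal. When it is read as a statement about the continuum version of that model, Corollary~\ref{cor:iff} refutes it.

The mechanism is geometric. When $\beta$ grows from $\eta-m$ to $\eta-m+h$, the competing transmissions are thinned out by an amount proportional to $h$. The price is a region of exposed nodes. If $q>0$ its volume is also proportional to $h$, and for small $\sigma$ the price is too high. If $q=0$ its volume is $o(h)$, and a sufficiently small step pays off.

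\section{Partition function estimates}\label{sec:partition}

This section concerns only the stationary law of $\omega$, so $\eta$ and $W$ play no role. Unless stated otherwise, the results hold for both models.

\subsection{Small activation rates}

For a multigraph $H$, let $\varphi(H)$ be the sum of $(-1)^{\#E}$ over the edge sets $E$ of its connected spanning subgraphs. Let $H_\beta(x)$ be the graph on $\{1,\dots,k\}$ that joins $i\ne j$ when $\|x_i-x_j\|\le\beta$. We use two classical facts (see \cite[Chapter 4]{Ruelle69} and \cite{Penrose67,ScSo05}). First, for $\sigma V_\beta<1/{\rm e}$ we have the Mayer expansion
\begin{equation}\label{eq:mayer}
\ln Z_\beta(\Lambda)=\sum_{k\ge1}\frac{\sigma^k}{k!}\int_{\Lambda^k}\varphi(H_\beta(x))\,{\rm d}x.
\end{equation}
Second, Penrose's inequality states that $|\varphi(H)|$ is at most the number of spanning trees of $H$.

\begin{proposition}\label{pro:void}
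Let $\beta\le\beta'$ with $\sigma V_{\beta'}\le1/12$, and let $U\subseteq U'$ be bounded measurable sets. Then $\Pi_\beta(U)=\lim_n\Pi_{n,\beta}(U)$ exists, and
\begin{align}
\tfrac16\sigma^2|U|(V_{\beta'}-V_\beta)&\le\ln\frac{\Pi_{\beta'}(U)}{\Pi_\beta(U)}\le\tfrac43\sigma^2|U|(V_{\beta'}-V_\beta),\label{eq:void1}\\
\tfrac89\sigma|U'\setminus U|&\le\ln\frac{\Pi_\beta(U)}{\Pi_\beta(U')}\le\tfrac{10}9\sigma|U'\setminus U|.\label{eq:void2}
\end{align}
\end{proposition}

\begin{proof}
Subtracting two instances of \eqref{eq:mayer} gives
\begin{equation}\label{eq:voidseries}
\ln\Pi_{n,\beta}(U)=-\sum_{k\ge1}\frac{\sigma^k}{k!}\int_{T_n^k}\ind\{x_i\in U\text{ for some }i\}\,\varphi(H_\beta(x))\,{\rm d}x.
\end{equation}
There are $k^{k-2}$ trees on $k$ vertices and $k$ choices of $i$. So the $k$th term is at most $\sigma^kk^{k-1}|U|V_\beta^{k-1}/k!$ in absolute value. It is also independent of $n$ for large $n$. The limit therefore exists, and equals the same series with $\Gamma$ in place of $T_n$.

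Put $a_k=(k-1)k^{k-1}/k!$. Then $a_2=1$, $a_3=3$, $a_4=8$, and $a_{k+1}/a_k=\frac{k^2}{k^2-1}(1+\frac1k)^k<3$ for $k\ge4$. Hence $a_k\le3^{k-2}$ for $k\ge2$.

In the series for the middle member of \eqref{eq:void2}, only tuples with a point in $U'\setminus U$ contribute. The first term is $\sigma|U'\setminus U|$. The others have total absolute value at most $\sigma|U'\setminus U|\sum_{k\ge2}3^{k-2}12^{1-k}=\frac19\sigma|U'\setminus U|$. This proves \eqref{eq:void2}.

For \eqref{eq:void1}, write $S=\sigma^2|U|(V_{\beta'}-V_\beta)$. When $\beta$ is replaced by $\beta'$, the first term of the series is unchanged and the second increases by an amount between $S/2$ and $S$. For $k\ge3$, add the edges of $H_{\beta'}(x)\setminus H_\beta(x)$ one at a time. Adding an edge $f$ to $H$ changes $\varphi$ by $-\varphi((H+f)/f)$, where $/$ denotes contraction. By Penrose's inequality, this change is bounded by the number of spanning trees of $H+f$ that contain $f$. So $|\varphi(H_{\beta'}(x))-\varphi(H_\beta(x))|$ is at most the number of spanning trees of $H_{\beta'}(x)$ with a marked edge of length in $(\beta,\beta']$. Integrating along these trees, we find that the $k$th term changes by at most $a_k(\sigma V_{\beta'})^{k-2}S\le4^{2-k}S$. These bounds sum to $S/3$.
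\end{proof}

\subsection{Large activation rates}

The limit $p(\beta,\sigma)=\lim_nn^{-d}\ln Z_\beta(T_n)$ exists. For cubes in place of tori this is classical \cite{Ruelle69}, and $Z_\beta(T_n)$ lies between the partition functions of cubes of side $n-\mathcal O(1)$ and $n$. Clearly $0\le p(\beta,\sigma)\le\sigma$. The function $n^{-d}\ln Z_\beta(T_n)$ is convex in $\ln\sigma$ with derivative $\rho_n$. Hence $p$ is convex in $\ln\sigma$, and $\rho$ lies between its one-sided derivatives. In particular,
\begin{equation}\label{eq:chord}
\rho(\beta,\sigma)\ge\frac{p(\beta,\sigma)-\sigma_0}{\ln(\sigma/\sigma_0)},\qquad0<\sigma_0<\sigma.
\end{equation}

Let $\Delta\in(0,\infty)$ be the supremum of the number of points per unit volume over all periodic $1$-separated subsets of $\R^d$, with any period lattice. We shall not need its value. A $\beta$-separated subset of $\R^d/n\Z^d$ has at most $\Delta\beta^{-d}n^d$ points. By cutting a cube out of a periodic set, one sees that $(\Delta-o(1))\beta^{-d}n^d$ points can be achieved.

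That the density approaches its maximum for large $\sigma$ is well known (see \cite{MMSWD01}). We need a quantitative version.

\begin{proposition}\label{pro:density}
There is a $C_0$, depending only on $K$, such that for $z=\sigma\beta^d\ge16$,
\begin{equation}
(1-\delta)\Delta\beta^{-d}\le\rho(\beta,\sigma)\le\Delta\beta^{-d},
\end{equation}
where $\delta=C_0\ell(z)$ in a dense network and $\delta=C_0(\ell(z)+1/\beta)$ on the grid.
\end{proposition}

\begin{proof}
The upper bound is clear. Put $h=1/\ln z$ in a dense network. On the grid we may assume $\beta\ge d$ (take $C_0\ge d$), and we put $h=\max\{1/\ln z,d/\beta\}$. Take a nearly largest $(1+2h)\beta$-separated subset of $\R^d/n\Z^d$, and choose a node within distance $h\beta$ of each of its points. The result is $\beta$-separated, and each node ranges over a set of measure at least $c(h\beta)^d$, with $c>0$ depending on $K$. Hence $\beta^dp(\beta,\sigma)\ge\Delta(1+2h)^{-d}\ln(ch^dz)$. Now apply \eqref{eq:chord} with $\sigma_0=\beta^{-d}$.
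\end{proof}

In a dense network, rescaling space gives $p(\beta,\sigma)=\beta^{-d}p(1,\sigma\beta^d)$. Let $r_-(u)\le r_+(u)$ be the one-sided derivatives of the convex function $u\mapsto p(1,{\rm e}^u)$. Then
\begin{equation}\label{eq:scaling}
r_-(u)\le\beta^d\rho(\beta,\sigma)\le r_+(u),\qquad u=\ln(\sigma\beta^d).
\end{equation}
Thus $\beta^d\rho(\beta,\sigma)$ is non-decreasing in $\beta$. For most large rates it cannot increase quickly.

\begin{proposition}\label{pro:typical}
Consider a dense network. There is a $C$, depending only on $K$, such that the following holds whenever $b>0$ and $sb^d\ge C$. For all $\sigma\ge s$ outside a set of logarithmic measure at most $C\ell(sb^d)$,
\begin{equation}
\rho(\beta)>(b/\beta)^{d/2}\rho(b)\ \text{ for }b/2\le\beta<b,\qquad
\rho(\beta)<(b/\beta)^{d/2}\rho(b)\ \text{ for }\beta>b.
\end{equation}
\end{proposition}

\begin{proof}
Let $u_0=\ln(s(b/2)^d)$, and let $\mu$ be the measure on $[u_0,\infty)$ with $\mu([u,u'])=\ln r_+(u')-\ln r_-(u)$. By Proposition~\ref{pro:density} and \eqref{eq:scaling}, its total mass $M$ is $\mathcal O(\ell(sb^d))$. Call $[u,u']\subset[u_0,\infty)$ {\it heavy} if $u<u'$ and $\mu([u,u'])\ge(u'-u)/2$.

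We apply the covering argument behind the Hardy--Littlewood maximal inequality. A compact subset of the union of the interiors of the heavy intervals is covered by finitely many heavy intervals, with no point lying in more than two. Its length is therefore at most $4M$. The endpoints add only a countable set, so the union of all heavy intervals has length at most $4M$.

If one of the stated inequalities fails, then by \eqref{eq:scaling} the interval with endpoints $\ln(\sigma\beta^d)$ and $\ln(\sigma b^d)$ is heavy. So $\ln(\sigma b^d)$ belongs to that union.
\end{proof}

We now come to the key estimate. Let $N_r$ be the number of active nodes that have another active node within distance $r$.

\begin{proposition}\label{pro:contacts}
Let $\beta>0$ and $0<t\le\tau\le1$, with $t\beta$ an integer on the grid. If $n$ is large and $\rho_n\ge(1-\tau)\Delta\beta^{-d}$, then
\begin{equation}
n^{-d}\,\E N_{(1+t)\beta}\ge t\Big(\frac18\ln\frac1\tau-1\Big)\Delta\beta^{-d}.
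\end{equation}
\end{proposition}

\begin{proof}
View $\omega$ as a periodic subset of $\R^d$, and count its points per period. Let $e=e_1/\|e_1\|$. For $x\in\omega$ define
\[
g_\pm(x)=\inf\{s>0:\|x\pm se-y\|\le\beta\text{ for some }y\in\omega\setminus\{x\}\},\qquad g(x)=g_+(x)+g_-(x).
\]
So $g(x)\in(0,\infty]$ is the length of the segment in which $x$ can slide parallel to $e$. We first prove that every $\beta$-separated $\omega$ satisfies
\begin{equation}\label{eq:compress}
\#\{x\in\omega:g(x)>u\beta\}\le(1-u/8)\,\Delta\beta^{-d}n^d,\qquad0<u\le1.
\end{equation}

Put $h=u\beta$ and keep only the points with $g(x)>h$. Move each of them to $x+s_xe$, where
\[
s_x=\tfrac14\big(\min\{g_+(x),h\}-\min\{g_-(x),h\}\big)
\]
is computed in the original configuration. Then apply the linear map $Ax=x-\frac u8f(x)e$, where $f$ is a linear functional with $f(e)=1$ and $|f|\le\|\cdot\|$. The new set is periodic, and $\det A=1-u/8$. So \eqref{eq:compress} follows once we show that any two kept points $x\ne y$ end up more than $\beta$ apart.

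The set $J=\{s\in\R:y-x-se\in\beta K\}$ is a compact interval, possibly empty, that does not contain $0$. All moves are parallel to $e$, so we are done if $J$ is empty. Otherwise we may assume $J\subset(0,\infty)$, after interchanging $x$ and $y$ if necessary. Let $j=\min J$ and $w=y-x-je$. Then $w\in\beta K$, and $w+se\notin\beta K$ for all $s>0$. Moreover $g_+(x)\le j$ and $g_-(y)\le j$. After the first move the difference of the two points is $w+j'e$, with
\[
j'=j+s_y-s_x\ge\tfrac12j+\tfrac14\min\{g_-(x),h\}>\tfrac14\min\{g(x),h\}=\tfrac14h.
\]
Finally, $A(w+j'e)=w+\big((1-\frac u8)j'-\frac u8f(w)\big)e$. The coefficient of $e$ is positive, since $(1-\frac u8)j'>h/8$ and $\frac u8f(w)\le h/8$. This proves \eqref{eq:compress}.

Next we use that an active node, given all others, is uniformly distributed over the positions available to it. This idea is familiar from free-volume theory \cite{HoAsGr72}. Fix $\omega$ on the right-hand side of \eqref{eq:gnz}, and a line parallel to $e$. The unblocked positions $x$ on this line with $g(x)\le\beta$ form disjoint intervals. On each of them $g$ equals the length of the interval, and $g_+$ is the distance to its forward end. In a dense network, $g_+\le t\beta$ thus holds on a fraction $\min\{1,t\beta/g\}$ of the interval. On the grid the endpoints are integers and $g_+$ runs through $1,\dots,g-1$, so the fraction is at least as large.

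A node with $g_+(x)\le t\beta$ is counted in $N_{(1+t)\beta}$. Applying \eqref{eq:gnz} in both directions, we obtain
\[
\E N_{(1+t)\beta}\ge\E\sum_{x\in\omega}\ind\{g(x)\le\beta\}\min\Big\{1,\frac{t\beta}{g(x)}\Big\}
\ge t\int_\tau^1\E\,\#\{x\in\omega:g(x)\le u\beta\}\,\frac{{\rm d}u}{u^2}.
\]
The second inequality holds for each $x$ separately, because $t\le\tau$. By \eqref{eq:compress} and the assumption on $\rho_n$, the last expectation is at least $(u/8-\tau)\Delta\beta^{-d}n^d$. Integration completes the proof.
\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

The two regimes found in \cite{VJL10} do not depend on the exact solvability of the line. They are present on the square grid for all $m\le\eta$, and on grids of any dimension when $m/\eta$ is small.

In dense networks they depend on the geometry. With the Euclidean distance and $d\ge2$, the optimal range keeps changing as $\sigma\downarrow0$, and for most large rates it is better to accept some collisions than to exclude them all. These are statements about the continuum. They do not conflict with the simulations of 16-node networks in \cite{VJL10}, where only finitely many sensing ranges are distinguishable.

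\subsection{Future work}

On the line, \cite{VJL10} also shows that $\beta^*$ increases inside the threshold interval and that this interval is narrow. We have proved neither for $d\ge2$. On the grid we have not determined the order of $\sigma_{\rm max}$, and we do not know whether the condition $m\le\varepsilon_d\eta$ is needed for $d\ge3$.

The exceptional set in Theorem~\ref{thm:flat}(ii) is tied to phase transitions. Suppose that $r_-(u)<r_+(u)$ for some $u$, and that $\sigma\bu^d$ lies just below ${\rm e}^u$. Then \eqref{eq:scaling} shows that a range slightly larger than $\bu$ has a higher density, and hence a higher throughput. Removing the exceptional set would therefore also prove that the density of the hard-core model has no jumps at large rates.

\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:grid}}

We start with one proposition for small rates and one for large rates. Both hold for the two models, and both are used again later. For $\beta>\bl$ define
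\begin{equation}
Q(\beta)=\frac{\E\,|B(0,\beta)\setminus B(W,\eta)|}{V_\beta-V_{\bl}}.
\end{equation}
By \eqref{eq:nested}, this is the probability that a uniform point of $B(0,\beta)\setminus B(0,\bl)$ is an exposed node.

\begin{proposition}\label{pro:small}
Let $y=\sigma V_\eta\le1/14$. If $\beta<\bl$ or $\sigma V_\beta>1/12$, then $\theta(\beta)<\theta(\bl)$. If $\beta>\bl$ and $\sigma V_\beta\le1/12$, then
\begin{equation}\label{eq:small}
\frac y6-\frac{10}9Q(\beta)\le\frac{\ln\theta(\beta)-\ln\theta(\bl)}{\sigma(V_\beta-V_{\bl})}\le\frac{4y}3-\frac56Q(\beta).
\end{equation}
\end{proposition}

\begin{proof}
For $\beta\le\bl$ we have $\theta(\beta)=\sigma\Pi_\beta(B(0,\eta))$ by \eqref{eq:nested} and \eqref{eq:theta}. This is strictly increasing in $\beta$ by \eqref{eq:void1}.

Next let $y'=\sigma V_\beta>1/12$, and put $B=B(0,\beta)$ and $P=\Pi_{n,\beta}(B)$. By \eqref{eq:gnz}, the probability that $B$ contains exactly one active node is
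\[
\sigma\int_B\Pi_{n,\beta}(B\cup B(x,\beta))\,{\rm d}x\ge y'(2P-1).
\]
It is also at most $1-P$, so $P\le(1+y')/(1+2y')$. Hence $\theta(\beta)\le\rho(\beta)<\frac{13}{14}\sigma$. On the other hand, $B(0,\eta)$ contains on average at most $y$ active nodes, so $\theta(\bl)\ge\sigma(1-y)\ge\frac{13}{14}\sigma$.

In the remaining case put $s=\sigma(V_\beta-V_{\bl})$. Proposition~\ref{pro:void} gives
\[
\sigma\,\Pi_\beta\big(B(0,\beta)\cup B(W,\eta)\big)=\theta(\bl)\,{\rm e}^{a-R},
\]
where $a\in[\frac16ys,\frac43ys]$ is deterministic, and $R$ lies between $\frac89$ and $\frac{10}9$ times $\sigma|B(0,\beta)\setminus B(W,\eta)|$. In particular $0\le R\le1/10$, so that ${\rm e}^{-R}\le1-\frac{19}{20}R$. Together with Jensen's inequality this yields $-\E R\le\ln\E\,{\rm e}^{-R}\le-\frac{19}{20}\E R$. Since $\frac89sQ(\beta)\le\E R\le\frac{10}9sQ(\beta)$ and $\frac{19}{20}\cdot\frac89>\frac56$, we arrive at \eqref{eq:small}.
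\end{proof}

\begin{proposition}\label{pro:large}
Consider a polyhedral network and let $D\ge1$. There are $\tau\in(0,1]$ and $\varepsilon,C>0$, depending only on $K$, $\kappa$ and $D$, such that for $m\le\varepsilon\eta$ and $\sigma\eta^d\ge C$ we have $\bu\le(1+\tau)\bl$ and
\begin{align}
\theta(\beta)&\le\rho(\beta)-Dt\Delta\beta^{-d}&&\text{if }\bu=(1+t)\beta\text{ with }0<t\le\tau,\label{eq:near}\\
\theta(\beta)&<\theta(\bu)&&\text{if }\beta<\bu/(1+\tau).\label{eq:far}
\end{align}
\end{proposition}

\begin{proof}
Choose $\tau$ with $\kappa(\frac18\ln\frac1\tau-1)\ge D$, and put $\gamma=3^{-d}\tau/6$ and $\delta=\gamma/3$. Take $\varepsilon\le1/(2d)$ so small that $(\bl/\bu)^d\ge1-\delta$. Then
\begin{equation}\label{eq:ratio}
(1+\tau)\bl\ge(1+\tau)(1-\delta)\bu\ge(1+\tau/2)\bu.
\end{equation}
On the grid $\eta\ge1/\varepsilon$, since $m\ge1$. So by Proposition~\ref{pro:density}, for small $\varepsilon$ and large $C$ we have in both models
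\begin{equation}\label{eq:nearmax}
\rho(\beta)\ge(1-\delta)\Delta\beta^{-d}\quad\text{for all }\beta\ge\bl/4.
\end{equation}
In particular,
\begin{equation}\label{eq:target}
\theta(\bu)=\rho(\bu)\ge(1-\delta)^2\Delta\bl^{-d}>(1-\gamma)\Delta\bl^{-d}.
\end{equation}

To prove \eqref{eq:near}, we show that every $x$ with $\|x\|\le\bu$ satisfies $\|x-mv\|\le\eta$ for some vertex $v$ of $K$. If $\|x\|=\bu$, then $x/\bu$ lies on a facet, and by Carath\'eodory's theorem it is a convex combination of at most $d$ vertices. One of these, $v$, has weight at least $1/d\ge m/\bu$, and then $\|x-mv\|\le\bu-m=\eta$. The general case follows by convexity, as $\|mv\|\le\eta$.

By \eqref{eq:poly}, a node counted in $N_{\bu}$ therefore fails the condition in the sum in \eqref{eq:theta} with probability at least $\kappa$. So $\theta_n\le\rho_n-\kappa n^{-d}\,\E N_{\bu}$. By \eqref{eq:nearmax} and $\delta<\tau$, Proposition~\ref{pro:contacts} applies for large $n$ in the chosen subsequence, and \eqref{eq:near} follows.

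For \eqref{eq:far}, first let $\bl/4\le\beta<\bu/(1+\tau)$, and put $r=(\bl/\beta)^d$. By \eqref{eq:ratio}, $1/r\le1/(1+\tau/2)\le1-\tau/3$. Let $I$ be the set of active nodes with no other active node within distance $\bl$. By \eqref{eq:nested} and \eqref{eq:theta}, $\E\,\#I\ge n^d\theta_n$.

Let $I'$ be a maximal $\bl$-separated subset of $\omega\setminus I$. The set $I\cup I'$ is $\bl$-separated, so $\#I+\#I'\le\Delta\bl^{-d}n^d$. Every point of $\omega\setminus I$ is within distance $\bl$ of $I'$. By comparing volumes, a ball of radius $\bl$ contains at most $(1+2\bl/\beta)^d\le3^dr$ points of $\omega$. Hence $\#\omega\le\#I+3^dr\,\#I'$. Taking expectations and limits, we find
\[
(1-\delta)r\Delta\bl^{-d}\le\rho(\beta)\le\Delta\bl^{-d}+3^dr\big(\Delta\bl^{-d}-\theta(\beta)\big).
\]
Since $1-\delta-1/r\ge\tau/6$, this gives $\theta(\beta)\le(1-\gamma)\Delta\bl^{-d}$, and \eqref{eq:target} applies.

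Finally let $\beta<\bl/4$. The two balls of radius $\bl/8$ around $\pm\frac12\bl e_1/\|e_1\|$ are more than $\beta$ away from each other and from the complement of $B(0,\bl)$. For small $\varepsilon$, each has measure at least $c\bl^d$ with $c>0$ depending on $K$. Placing one active node in each of them gives
\[
Z_\beta(T_n)\ge(c\sigma\bl^d)^2Z_\beta(T_n\setminus B(0,\bl)).
\]
So $\theta_n\le\sigma\Pi_{n,\beta}(B(0,\bl))\le(c^2\sigma\bl^d)^{-1}\bl^{-d}$. For large $C$ this is at most $(1-\gamma)\Delta\bl^{-d}$, and \eqref{eq:target} applies again.
\end{proof}

We now turn to the grid and prove Theorem~\ref{thm:grid}.

\paragraph{Small rates.}
For every $x$ and $j$, at least one of the vectors $x\pm me_j$ has norm $\|x\|+m$. So $Q(\beta)\ge1/2$ for all $\beta>\bl$, and the upper bound in \eqref{eq:small} is negative. By Proposition~\ref{pro:small}, $\beta^*=\bl$ whenever $\sigma V_\eta\le1/14$. This holds for all $d$ and all $m\le\eta$.

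\paragraph{Large rates, $\beta>\bu$.}
Let $\alpha(\beta)>0$ be the supremum of the densities of periodic $\beta$-separated subsets of $\Z^d$. Then $\rho(\beta,\sigma)\le\alpha(\beta)$, and $p(\beta,\sigma)\ge\alpha(\beta)\ln\sigma$ for $\sigma>1$. So \eqref{eq:chord} with $\sigma_0=1$ gives
\begin{equation}\label{eq:alpha}
\lim_{\sigma\to\infty}\rho(\beta,\sigma)=\alpha(\beta).
\end{equation}
We claim that $\alpha$ is strictly decreasing. Let $k=\beta+2$, take a periodic set with all distances at least $k$, and replace each first coordinate $x_1$ by $x_1-\lfloor x_1/k\rfloor$. A distance $j\ge k$ becomes at least $j-\lceil j/k\rceil\ge k-1$. The image is thus periodic and $\beta$-separated, and its density is larger by a factor $k/(k-1)$. This proves the claim.

Consequently $\theta(\beta,\sigma)\le\alpha(\bu+1)<\alpha(\bu)$ for all $\beta>\bu$ and all $\sigma$, whereas $\theta(\bu,\sigma)\to\alpha(\bu)$. So for large $\sigma$, the range $\bu$ beats all larger ranges simultaneously. Only finitely many ranges $\beta<\bu$ remain, and we may treat them one at a time.

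\paragraph{Large rates, $\beta<\bu$ and $m\le\varepsilon_d\eta$.}
Let $\varepsilon_d$ be the $\varepsilon$ of Proposition~\ref{pro:large} for
\begin{equation}\label{eq:D}
D=\max\{2C_0+d+1,\ 2(d+2)^d\}.
\end{equation}
By \eqref{eq:far} we may assume $\bu=(1+t)\beta$ with $0<t\le\tau$. Since the ranges are integers, $t\ge1/\bu$. For large $\sigma$, Proposition~\ref{pro:density} and \eqref{eq:near} give
\[
\theta(\bu)\ge\Big(1-\frac{2C_0}{\bu}\Big)\Delta\bu^{-d}\ge\big(1-(2C_0+d)t\big)\Delta\beta^{-d}>(1-Dt)\Delta\beta^{-d}\ge\theta(\beta).
\]

\paragraph{Large rates, $\beta<\bu$ and $d\le2$.}
It suffices to show that $\theta(\beta,\sigma)\to0$ as $\sigma\to\infty$. Define a tile $S$ and a site $z\notin S$ by
\[
\begin{array}{lll}
S=B(0,r),&z=(r+1)e_1&\text{if }\beta=2r,\\[2pt]
S=B(0,r)\cup B(e_1,r),&z=(r+2)e_1&\text{if }\beta=2r+1.
\end{array}
\]
The tile has diameter $\beta$, so the sets $x+S$ with $x\in\omega$ are disjoint. The probability that none of them covers $z$ is therefore $1-|S|\rho_n$.

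We have $\alpha(\beta)\ge1/|S|$. For $d=1$ this is clear. For $d=2$ and $\beta=2r$, use the lattice spanned by $(r+1,r)$ and $(-r,r+1)$, which is the perfect code of Golomb and Welch \cite{GoWe70}. It has minimum distance $2r+1$ and index $2r^2+2r+1=|S|$. For $\beta=2r+1$, use the lattice spanned by $(r+1,r+1)$ and $(r+1,-r-1)$, with minimum distance $2r+2$ and index $2(r+1)^2=|S|$.

Suppose that $0\in\omega$ and that $z\in x+S$ for some $x\in\omega$. Then $x\ne0$, so $\|x\|>\beta$. All points of $z-S$ with norm above $\beta$ satisfy $\|x\|=\beta+1$ and $x_1\ge z_1>(\beta+1)/2$. Hence
\[
\|x-me_1\|=\max\{\beta+1-m,\ \beta+1+m-2x_1\}\le\eta,
\]
because $\beta+1\le\eta+m$ and $m\le\eta$. By \eqref{eq:theta} and symmetry, $\theta_n$ is the probability that $0$ is active and no other node of $B(me_1,\eta)$ is. We have just shown that $z$ is uncovered on this event. So $\theta(\beta,\sigma)\le1-|S|\rho(\beta,\sigma)$, which tends to $0$ by \eqref{eq:alpha}. This completes the proof of Theorem~\ref{thm:grid}.

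\subsection{Proof of Theorem~\ref{thm:location}}

Part (i) was shown above. For (ii), take $D$ as in \eqref{eq:D} and $C$ as in Proposition~\ref{pro:large}. Write $\bu=(1+t)\bl$, so that $1/\bl\le t\le\tau\le1$.

Let $\lambda=(\bu+d)/\bl\le1+(d+1)t$. The injective map $x\mapsto(\lfloor\lambda x_1\rfloor,\dots,\lfloor\lambda x_d\rfloor)$ turns a distance greater than $\bl$ into one greater than $\lambda\bl-d=\bu$. It sends a cube of side $n$ into one of side $\lambda n+\mathcal O(1)$. Hence $p(\bl,\sigma)\le\lambda^dp(\bu,\sigma)$. As $\lambda^d\le1+(d+2)^dt\le1+Dt/2$, we get
\begin{equation}\label{eq:pressure}
0\le p(\bl,\sigma)-p(\bu,\sigma)\le\tfrac12Dt\,p(\bu,\sigma).
\end{equation}

Put $\sigma_1=C\eta^{-d}$ and $\sigma_2={\rm e}^M\sigma_1$, where $M=1+C/\Delta$. Suppose that $\theta(\bl,\sigma)\ge\theta(\bu,\sigma)$ throughout $[\sigma_1,\sigma_2]$. Then \eqref{eq:near} gives $\rho(\bl,\sigma)-\rho(\bu,\sigma)\ge Dt\Delta\bl^{-d}$ on this interval. Integrating with respect to $\ln\sigma$ and using \eqref{eq:pressure}, we obtain
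\[
Dt\Delta\bl^{-d}M\le\tfrac12Dt\,p(\bu,\sigma_2)\le\tfrac12Dt\big(\sigma_1+\Delta\bu^{-d}M\big)\le\tfrac12Dt\,\bl^{-d}(C+\Delta M).
\]
So $\Delta M\le C$, a contradiction. Since $V_\eta\le(3\eta)^d$, the result holds with $C_d=3^d{\rm e}^MC$.

\subsection{Proof of Theorem~\ref{thm:flat}}

In polar coordinates, $Q(\beta)$ is the average of
\[
G(r)=\Prob(\|rX-W\|>\eta)
\]
over $r\in(\bl,\beta]$, with weight ${\rm d}V_r$. The function $r\mapsto\|rX-W\|$ is convex and is smaller than $\eta$ at $r=0$. So the events defining $G(r)$ increase with $r$.

For any $r>0$, the equality $\|rX-m\xi\|=r+m$ holds if and only if some linear functional $f$ with $|f|\le\|\cdot\|$ has $f(X)=f(-\xi)=1$. This in turn is equivalent to $\|X-\xi\|=2$. It follows that $\|rX-W\|>\eta$ for all $r>\bl$ precisely when $\|X-\xi\|=2$. This event has probability $q$, because $X$ and $-X$ have the same law. We conclude that
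\begin{equation}\label{eq:Q}
Q\text{ is non-decreasing on }(\bl,\infty),\qquad\lim_{\beta\downarrow\bl}Q(\beta)=q.
\end{equation}
If $y\le q/2$, the upper bound in \eqref{eq:small} is at most $-q/6$, and (i) follows from Proposition~\ref{pro:small}.

For (ii), apply Proposition~\ref{pro:large} with $D=d+1$. Let $\bu=(1+t)\beta$ with $0<t\le\tau$. Since $\beta^d\rho(\beta)$ is non-decreasing,
\[
\theta(\bu)=\rho(\bu)\ge(1+t)^{-d}\rho(\beta)\ge\rho(\beta)-d\,t\Delta\beta^{-d}>\theta(\beta),
\]
where the last step is \eqref{eq:near}. Together with \eqref{eq:far} this proves \eqref{eq:flat}. Outside the exceptional set of Proposition~\ref{pro:typical} with $b=\bu$, we also have $\theta(\beta)=\rho(\beta)<\rho(\bu)=\theta(\bu)$ for all $\beta>\bu$. Since $\ell(s\bu^d)\le\ell(s\eta^d)$ for $s\eta^d\ge16$, enlarging $C$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:round}}

Let $y=\sigma V_\eta\le1/14$. By Proposition~\ref{pro:void}, $\theta$ is continuous on the compact interval $\{\beta:\sigma V_\beta\le1/12\}$. By Proposition~\ref{pro:small}, it is smaller than $\theta(\bl)$ outside this interval and for $\beta<\bl$. So maximizers exist. Since $q=0$, it follows from \eqref{eq:Q} that the lower bound in \eqref{eq:small} is positive for $\beta$ slightly above $\bl$. Hence every maximizer $\beta$ exceeds $\bl$, and the upper bound in \eqref{eq:small} forces
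\begin{equation}\label{eq:Qmax}
Q(\beta)\le\tfrac85\sigma V_\eta.
\end{equation}
For $r>\bl$ we have $G(r)>0$. Indeed, $\|W\|>\max\{\eta-r,0\}$ with positive probability, and then $\|rX-W\|>\eta$ for all $X$ near $-W/\|W\|$. So $Q$ is positive and non-decreasing on $(\bl,\infty)$, and \eqref{eq:Qmax} shows that the maximizers tend to $\bl$ as $\sigma\downarrow0$.

Now take the Euclidean norm with $d\ge2$. Given $\|W\|=w>0$, we have $\|rX-W\|>\eta$ if and only if the angle $\phi$ between $X$ and $-W$ satisfies
\[
1-\cos\phi<\frac{(r+w)^2-\eta^2}{2rw}.
\]
For $r$ near $\bl$, this spherical cap has probability of exact order $\max\{r+w-\eta,0\}^{(d-1)/2}$. Averaging over $w$ and $r$ shows that $Q(\bl+h)$ is of exact order $h^k$ as $h\downarrow0$. Here $k=(d-1)/2$ if $\|\xi\|=1$, and $k=(d+1)/2$ if $\xi$ is uniform on $K$.

Let $\bl+h^*$ be a maximizer. By \eqref{eq:Qmax}, $h^*=\mathcal O(\sigma^{1/k})$. Take $h=c\sigma^{1/k}$, with the constant $c>0$ so small that $\frac{10}9Q(\bl+h)\le y/12$ for all small $\sigma$. Then $\theta(\bl+h^*)\ge\theta(\bl+h)$ and \eqref{eq:small} give
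\[
\tfrac43\big(V_{\bl+h^*}-V_{\bl}\big)\ge\tfrac1{12}\big(V_{\bl+h}-V_{\bl}\big).
\]
So $h^*$ is at least a constant times $\sigma^{1/k}$, which proves (i).

For (ii), let $\sigma\ge s$ lie outside the exceptional set of Proposition~\ref{pro:typical} with $b=\bu$. Then $\theta(\beta)\le\rho(\bu)$ for all $\beta\ge\bu$. For $\beta<\bu$, the probability that some hidden node is active is at most $\sigma$ times the volume of the hidden region. So Proposition~\ref{pro:throughput} and \eqref{eq:nested} give
\begin{equation}\label{eq:hidden}
\rho(\beta)-\theta(\beta)\le\sigma^2\,\E\,|B(W,\eta)\setminus B(0,\beta)|=\sigma^2\int_\beta^{\bu}(1-G(r))\,{\rm d}V_r.
\end{equation}
As $r\uparrow\bu$, we have $1-G(r)\to\Prob(\|\bu X-m\xi\|\le\eta)$. On this event, a linear functional $f$ with $|f|\le\|\cdot\|$ and $f(X)=1$ satisfies $mf(\xi)\ge\bu-\eta=m$, so that $\|X+\xi\|=2$. The limit is therefore at most $q=0$, and the right-hand side of \eqref{eq:hidden} is $o(\bu-\beta)$. By Proposition~\ref{pro:typical},
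\[
\theta(\beta)\ge(\bu/\beta)^{d/2}\rho(\bu)-o(\bu-\beta),\qquad\beta\uparrow\bu.
\]
Since $\rho(\bu)>0$ by Proposition~\ref{pro:density}, this exceeds $\rho(\bu)$ for $\beta$ close enough to $\bu$, which proves (ii).

\end{document}
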